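# ℓ₁ Minimization in Sublinear Time with Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized first order methods solve an $m\times n$ matrix game, or an $\ell_1$ minimization problem, to relative accuracy $\nu$ in about $(m+n)/\nu^2$ operations. They maintain vectors of length $m+n$, and the known variants which avoid these vectors are slower by powers of $1/\nu$. We show that no slowdown is needed. Given read-only access to the data and a bound on the column norms, we solve matrix games, and $\ell_1$ minimization with uniform or $\ell_2$ fit (for tolerances up to half the norm of the right hand side), in time $(m+n)/\nu^2$ and memory $1/\nu^2$, up to logarithmic factors. We also prove an unconditional lower bound. When $\nu^{-2}\le m\le n$ and $\nu$ is at most a small multiple of $1/\ln^2 n$, the product of time and memory of any randomized algorithm is at least $n/\nu^4$, again up to logarithmic factors, even if the answer is printed coordinate by coordinate on a write-only tape. In this range our running time is nearly optimal, and it cannot be attained with substantially less memory.

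## 1 Introduction

We study how much working memory is needed to solve quickly the problem
$$\mathrm{Opt}_p=\min_x\{\|x\|_1:\|Ax-b\|_p\le\delta\}\qquad[A=[A_1,\dots,A_n]\in\mathbf R^{m\times n},\ m,n>2],\tag{1}$$
where $p\in\{2,\infty\}$. An *$\epsilon$-solution* is a point $x$ with $\|x\|_1\le\mathrm{Opt}_p$ and $\|Ax-b\|_p\le\delta+\epsilon$.

Juditsky, Kılınç Karzan and Nemirovski [12] find such points by sampling rows and columns of $A$. In their largest experiments $A$ is given by a formula and is never stored. For such a matrix, memory is consumed by the iterates alone: they have $m+n$ entries, although the answer is sparse. Our first result removes the iterates. Below, the $O(1)$'s are positive absolute constants, and $\widetilde O$ hides logarithmic factors.

**Theorem 1.1** *Let (1) be feasible, with $b\neq0$ and $2\delta\le\|b\|_p$, and let a bound $L\ge\max_j\|A_j\|_p$ be known. Given $\epsilon>0$ and $\chi\in(0,1/2]$, put*
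$$\nu=\min\Big[1,\frac{\epsilon}{L\,\mathrm{Opt}_p}\Big],\qquad\Lambda=\ln\frac{mn}{\nu\chi}.$$
*There is a randomized algorithm, with read-only access to the entries of $A$ and $b$, which with probability $\ge1-\chi$ finds an $\epsilon$-solution using at most*
$$O(1)\,\Lambda^9\,\frac{m+n}{\nu^2}\ \text{ operations}\qquad\text{and}\qquad O(1)\,\frac{\Lambda^7}{\nu^2}\ \text{ words of memory}.$$
*It needs neither preprocessing nor knowledge of $\mathrm{Opt}_p$.*

The second result is a matching lower bound. Its model, described in Section 5.1, counts only the entries read and the bits remembered. The answer is printed coordinate by coordinate and is not charged to memory.

**Theorem 1.2** *There is an absolute constant $c>0$ with the following property. Let $p\in\{2,\infty\}$, $\nu\le c/\ln^2n$ and $\nu^{-2}\le m\le n$. Suppose that a randomized algorithm reads at most $Q$ entries, has $S\ge\ln n$ bits of memory, and with probability $\ge2/3$ finds an $\epsilon$-solution to every $m\times n$ instance which satisfies the premise of Theorem 1.1 and has $\epsilon\ge\nu L\,\mathrm{Opt}_p$. Then*
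$$Q\ge\frac{c\,n}{\nu^2\ln^4n},\qquad QS\ge\frac{c\,n}{\nu^4\ln^6n}.\tag{2}$$

In this range, and for data of logarithmic bit length, the smallest product of time and memory is therefore $n/\nu^4$ up to logarithmic factors. The algorithm attaining it also has nearly optimal running time. Theorems 3.1 and 5.1 give the same conclusions for matrix games.

The operation count $\widetilde O((m+n)/\nu^2)$ is due to Grigoriadis and Khachiyan [10] for games, to [12] for the uniform fit, and to Clarkson, Hazan and Woodruff [6] for a simplex playing against a Euclidean ball. All these methods use memory of order $m+n$. One can store only the sampled indices and recompute the iterates from them. The streaming algorithm of [6] has memory $\widetilde O(\nu^{-2})$ and time $\widetilde O((m+n)\nu^{-4})$. Applying recomputation to the mini-batch Mirror Prox method of [12] brings the time for games down to $\widetilde O((m+n)\nu^{-3})$. We know of no earlier method with both optimal time and nearly dimension-free memory. The methods of [4, 13], which depend better on $\nu$, use the entire matrix and vectors of full length.

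As to lower bounds, the first inequality in (2) is of a known type [6], and Klein and Young [15] showed that approximate solutions to games may need large supports. Neither fact restricts the memory of an algorithm with write-only output. The memory lower bounds of [16] concern first order oracles rather than explicitly given data.

Our algorithms rest on a new way to attain $\widetilde O(\sqrt T)$ regret against $N$ experts in $T$ rounds, with memory $\widetilde O(T)$ and amortized time $\widetilde O(N)$ per round, when past gains can be read again. Without re-reading, such regret requires memory nearly linear in $N$ [17, 18]. The construction borrows several ideas. Hazan and Koren [11] combine random experts with past leaders in order to save time, given an optimization oracle. Bouland et al. [3] treat a few heavy experts separately in a quantum sampler. Dyadic windows and sleeping experts come from [7, 9], the second order wealth update is a variant of the one in [5], and truncated $\ell_2$ sampling comes from [6]. The lower bound follows the scheme of Borodin and Cook [2], which Abrahamson [1] applied to exact matrix-vector products. We need a version for outputs which are only weakly correlated with such a product.

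Section 2 specifies the model and two auxiliary problems. Section 3 treats matrix games, and Section 4 treats (1). The lower bounds are the subject of Section 5. Proofs are collected in the appendix.

## 2 Problems and Goals

### 2.1 The model of computation

The data are read-only. An *operation* is reading one entry, performing an arithmetic operation or comparison, evaluating an elementary function, or drawing a uniform random number. A *word* holds one index or one number. Remark 4.1 explains why words of logarithmic length are enough.

### 2.2 Matrix games

Let $\Delta_n$ be the standard simplex in $\mathbf R^n$, and let $e_j$ be the coordinate vectors. Given $B\in[-1,1]^{m\times n}$, we consider the problem
$$\min_{x\in\Delta_n}\max_{y\in\Delta_m}y^TBx,\qquad\epsilon_{\rm sad}(x,y)=\max_i(Bx)_i-\min_j(B^Ty)_j.\tag{3}$$
The goal is a pair of strategies with residual $\epsilon_{\rm sad}\le\epsilon$.

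### 2.3 An online problem with re-readable history

There are $N$ experts and $T$ rounds, where $T\ge4$ is a power of 2. At round $t$ the learner selects an expert $j_t$. At the same time an opponent selects a *record* of $O(1)$ words. The record determines a gain vector $g_t\in\mathbf R^N$, any entry of which can be computed from the record and the data in $O(1)$ operations. In a game, for example, the record is the index of a row. We assume that

> **[G]** Given the history prior to round $t$, the vector $g_t$ is independent of the learner's random choices at round $t$. For every $j$ one has $|g_t(j)|\le\sqrt T$, and the conditional expectation of $g_t(j)^2$ is at most 1.

Thus the opponent may react to all earlier choices of the learner. The goal is to keep the *regrets* $\sum_{t\le\tau}[g_t(j)-g_t(j_t)]$ small for all $j$ and $\tau$.

## 3 Solving Matrix Games

### 3.1 The setup

A *window* is a set $I=\{a2^h+1,\dots,(a+1)2^h\}\subset\{1,\dots,T\}$ with integers $a,h\ge0$, and $h$ is its *level*. There are $\ell=\log_2T+1$ levels and fewer than $2T$ windows. The binary expansion of $\tau$ splits $\{1,\dots,\tau\}$ into windows of distinct levels. We call this the *binary partition* of $\{1,\dots,\tau\}$. Set
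$$G_I(j)=\sum_{t\in I}g_t(j),\qquad\eta=\frac1{4\sqrt T},\qquad M_I=\Big\lceil\frac{2N\ln T}{|I|}\Big\rceil.$$

### 3.2 The algorithm

The learner stores the records and a *list* of experts, initially empty. Its *advisers* at round $t$ are the listed experts and the windows containing $t$. Each adviser has a *wealth*, initially 1. Round $t$ consists of four steps.

**A.** Every adviser $e$ proposes an expert $j_t^e$. A listed expert proposes itself. A window $I$ draws, afresh, $M_I$ independent uniformly distributed experts. It proposes one of these draws, a draw $j$ being selected with probability proportional to
$$\exp\Big\{\eta\sum_{\tau\in I,\,\tau<t}g_\tau(j)\Big\}.$$
The sums are recomputed from the records. The draws are processed one at a time, keeping only the current selection and the total weight so far.

**B.** The learner picks an adviser with probability proportional to its wealth, and takes its proposal as $j_t$.

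**C.** When the record arrives, the wealth of every adviser $e$ is multiplied by $\exp\{\eta r_t^e-(\eta r_t^e)^2\}$, where $r_t^e=g_t(j_t^e)-g_t(j_t)$.

**D.** For every window $I$ ending at $t$, the learner computes $G_I(1),\dots,G_I(N)$ one at a time and retains the $|I|$ experts with the largest values, breaking ties arbitrarily. Those of these *leaders* which are not yet listed join the list for good.

When $N\le T$, all experts are listed from the start and windows are not used.

### 3.3 Efficiency estimates

**Proposition 3.1** *The algorithm uses $O(1)NT\ln^2T$ operations and $O(1)T\ln T$ words. Under* [G], *for every $\chi\in(0,1/2]$, with probability $\ge1-\chi$ one has*
$$\sum_{t\le\tau}[g_t(j)-g_t(j_t)]\le O(1)\sqrt T\,\ln^2\frac{NT}{\chi}\qquad\forall j\le N,\ \tau\le T.\tag{4}$$

To solve (3), we let two learners play against each other. One selects columns $j_t$ and has gains $-B_{i_tj}$. The other selects rows $i_t$ and has gains $B_{ij_t}$. As in [10, 12], the answer is the average of the samples:
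$$\bar x=\frac1T\sum_te_{j_t},\qquad\bar y=\frac1T\sum_te_{i_t}.$$

**Theorem 3.1** *Let $\epsilon\in(0,1]$, $\chi\in(0,1/2]$ and $\Lambda=\ln(mn/(\epsilon\chi))$. For a suitable $T\le O(1)\Lambda^4/\epsilon^2$, one has $\epsilon_{\rm sad}(\bar x,\bar y)\le\epsilon$ with probability $\ge1-\chi$. The run, together with the exact computation of $\epsilon_{\rm sad}(\bar x,\bar y)$, takes $O(1)\Lambda^6(m+n)/\epsilon^2$ operations and $O(1)\Lambda^5/\epsilon^2$ words.*

In particular, the answer still comes with the exact accuracy certificate emphasized in [12].

### 3.4 Discussion

The construction balances two costs. Recomputing a score within a window $I$ costs $|I|$ operations, so a window can afford to examine about $N/|I|$ experts per round. This is enough to compete with all experts except the best $|I|$. These exceptions are stored, and there are only $T$ of them per level. An expert which has never been an exception cannot be far ahead, because its past is covered by $\ell$ windows.

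The draws in step A are renewed at every round because an adaptive opponent could learn a fixed sample and favor the experts outside it.

## 4 Solving the $\ell_1$ Minimization Problem

### 4.1 The Euclidean case

Let $a_1,\dots,a_N\in\mathbf R^m$ satisfy $\|a_j\|_2\le1$, and let $\rho\ge0$ and $\epsilon\in(0,1]$. We look for a point of norm $\le\rho+\epsilon$ in the convex hull of the $a_j$. The learner of Section 3 selects the indices $j_t$. Put
$$v_t=\sum_{\tau\le t}a_{j_\tau},\qquad v_I=\sum_{\tau\in I}a_{j_\tau},\qquad R_t=\epsilon T+\rho t,\qquad u_t=v_{t-1}/R_t.$$
None of these vectors is stored. The opponent plays a random vector $\zeta_t$ with mean $u_t$ and at most one nonzero entry, generated as follows.

- When a window $I$ ends, we compute the entries of $v_I$ one at a time. If $v_I\neq0$, we draw during this sweep $|I|$ independent indices, the index $i$ having probability $(v_I)_i^2/\|v_I\|_2^2$. We store these indices, the corresponding entries of $v_I$, and $\|v_I\|_2^2$.
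- At round $t$ we pick one of the $\ell$ levels uniformly. If the binary partition of $\{1,\dots,t-1\}$ has a window $I$ of this level with $v_I\ne0$, we take its next unused index $i$ and set
$$\zeta_t=\frac{\ell\,\|v_I\|_2^2}{R_t\,(v_I)_i}\,e_i.$$
Otherwise $\zeta_t=0$. A window $I$ belongs to at most $|I|$ of these partitions, so its indices never run out.

The record is $\zeta_t$. The gain $g_t(j)$ is the number $-\langle a_j,\zeta_t\rangle/(2\ell)$, truncated to $[-\sqrt T,\sqrt T]$ and rounded towards zero to a multiple of $1/T$.

**Proposition 4.1** *Let $\chi\in(0,1/2]$ and $\Lambda=\ln(mN/(\epsilon\chi))$. For a suitable $T\le O(1)\Lambda^6/\epsilon^2$, the procedure takes $O(1)\Lambda^8(m+N)/\epsilon^2$ operations and $O(1)\Lambda^7/\epsilon^2$ words. If the convex hull of the $a_j$ contains a point of norm $\le\rho$, then $\|v_T/T\|_2\le\rho+\epsilon$ with probability $\ge1-\chi$.*

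### 4.2 Finding the radius

We return to (1). If $\|b\|_p\le\epsilon$, we output $x=0$. Otherwise let $\underline R=\|b\|_p/(2L)$. For $R\ge\underline R$, consider the $2n$ vectors
$$\frac{\pm RA_j-b}{3LR},\qquad j=1,\dots,n.$$
Their $\ell_p$ norms are at most 1, and their convex hull is $\{(Ax-b)/(3LR):\|x\|_1\le R\}$.

A *trial at $R$* processes these vectors with accuracy $\epsilon/(6LR)$. For $p=2$ it uses Proposition 4.1 with $\rho=\delta/(3LR)$. For $p=\infty$ it applies Theorem 3.1 to $B=[C;-C]$, where $C$ has these vectors as columns. In both cases the result is a sparse $x$ with $\|x\|_1\le R$. We compute $\|Ax-b\|_p$, and say that the trial *succeeds* if this quantity is at most $\delta+\epsilon/2$. The $k$-th trial is run with failure probability $\chi/(2k^2)$.

The algorithm of Theorem 1.1 tries $R=\underline R,2\underline R,4\underline R,\dots$ until a trial succeeds. If the first trial succeeds, its result is the answer. Otherwise we have a failed radius $R_-$ and a successful radius $R_+$, and we bisect until $R_+-R_-\le\epsilon/(2L)$. The answer is the point found at $R_+$, multiplied by $R_-/R_+$.

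**Remark 4.1** Real arithmetic is not used to hide information. Let us round the normalized entries towards zero, as they are read, to a grid whose step is the accuracy of the trial divided by $10m$. This changes residuals by at most a tenth of that accuracy. All stored sums of entries, gains and their squares then have $O(1)\Lambda$ bits, and the wealths and the vectors $\zeta_t$ can be stored through these sums. What remains are the running totals of weights within one random choice. Keeping them in floating point with $O(1)\Lambda$ bits changes the distribution of the entire run by at most $\chi$ in total variation. Hence, for data with $O(1)\Lambda$-bit entries, words of $O(1)\Lambda$ bits suffice after an adjustment of absolute constants.

### 4.3 Application example: sparse recovery

Let $\|h\|_{k,1}$ be the sum of the $k$ largest magnitudes of entries in $h$. Suppose that $A$ has the robust nullspace property
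$$\|h\|_{2s,1}\le\kappa\|h\|_1+\beta\|Ah\|_p\qquad\forall h,\tag{5}$$
with known $s$, $\kappa<1/2$ and $\beta>0$. Put $\bar\beta=\beta/(1-2\kappa)$. Standard restarts give linear convergence, at the price of storing one residual vector.

**Corollary 4.1** *Let (5) hold, and let $x_*$ be $s$-sparse with $\|Ax_*-b\|_p\le\delta$ and $\|x_*\|_1\le R$, where $R$ and $L$ are known. In $K$ stages one can find, with probability $\ge1-\chi$, a point $x$ with*
$$\|x-x_*\|_1\le4^{-K}R+16\bar\beta\delta.$$
*A stage takes $\widetilde O((m+n)(1+\bar\beta L)^2+ms)$ operations, and the memory is $\widetilde O((1+\bar\beta L)^2)+O(1)(m+s)$ words.*

For example, let the entries of $A$ be $O(1)$ in magnitude. Suppose that some unknown $m_0$ rows, divided by $\sqrt{m_0}$, form a matrix whose restricted isometry constant of order $4s$ is at most $1/2$. Then (5) holds with $p=\infty$ and $\bar\beta=O(1)\sqrt s$ [8, Theorem 6.13], whatever the other rows are. A stage then costs $\widetilde O((m+n)s)$ operations. For this semi-random model, recovery in time nearly linear in $mn$ was obtained in [14], with a finer dependence on the noise.

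## 5 Lower Bounds

### 5.1 The model and the result for games

An algorithm with $S$ bits of memory has $2^S$ states. At each step it may print some coordinates of the answer, as (index, value) pairs. It then reads one entry of the data and moves to a new state. Its actions are arbitrary functions of the state, the step number and a random string fixed in advance; the new state may also depend on the entry read. Coordinates may be printed in any order, each at most once, and cannot be read back. Those never printed are zero.

Theorem 1.2 refers to this model, and so does its counterpart for games.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c/\ln^2(m+n)$ and $\min[m,n]\ge\epsilon^{-2}$. Suppose that an algorithm reads at most $Q$ entries, has $S\ge\ln(m+n)$ bits of memory, and for every game (3) prints, with probability $\ge2/3$, a pair with $\epsilon_{\rm sad}\le\epsilon$. Then (2) holds with $m+n$ in place of $n$ and $\epsilon$ in place of $\nu$.*

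We do not claim that the tradeoff (2) is attainable when $S\ll\nu^{-2}$. Also, the bounds concern finding a solution and say nothing about computing only the optimal value.

### 5.2 The hard instances

Let $k=4^r$ be the largest power of 4 with $512\sqrt k\le1/\nu$, and let $\Gamma$ be the power of 2 in $[4\sqrt{\ln n},8\sqrt{\ln n})$. Put
$$\alpha=\frac{256\,\Gamma}{\sqrt k},\qquad\mu=\frac1{256\,\Gamma},\qquad n_0=\lfloor n/k\rfloor-1.$$
Under the premise of Theorem 1.2 with $c$ small, $\alpha\le1/2$ and $kn_0\ge n/2$.

Let $W=[(-1)^{\langle i,j\rangle}]$, $i,j\in\{0,1\}^{2r}$, be the Hadamard matrix. The function $f(i)=(-1)^{i_1i_2+\dots+i_{2r-1}i_{2r}}$ is bent, that is, all entries of $Wf$ are $\pm\sqrt k$. Therefore $V=k^{-1}W^T\mathrm{Diag}\{f\}W$ is orthogonal with entries $\pm1/\sqrt k$, and $WV$ has entries $\pm1$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_k$ and positions $l_1,\dots,l_k\in\{1,\dots,n_0\}$. Then draw *probes* $u_{gl}\in\{\pm1\}^k$, $g\le k$, $l\le n_0$, with independent entries. The entries of $u_{gl_g}$, the *marked* probe of group $g$, have mean $\sigma_g\alpha$. All other entries have mean 0.

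The variables are $x=(y,z)$, with $y\in\mathbf R^k$ and $z=(z_{gl})$. Writing $d_g=\sum_lz_{gl}$, define the data by
$$Ax-b=\Big[\,W\big(y-\tfrac14Vd\big);\quad\mu Wy;\quad\mu\Big(\sum_{g,l}z_{gl}u_{gl}-\alpha\mathbf 1\Big)\Big],\tag{6}$$
adding zero rows and columns to reach the size $m\times n$. We take $\epsilon=\delta=\delta_p$, where
$$\delta_\infty=\frac1{256\sqrt k},\qquad\delta_2=\frac1{128},$$
and $L=1$ for $p=\infty$, $L=2\sqrt k$ for $p=2$. All data have $O(1)\ln n$ bits.

Every $\epsilon$-solution must put most of its weight on marked probes, with the correct signs. This forces $y$ to correlate with $V\sigma$. Each entry of $V\sigma$ depends equally on all the signs, and learning many signs requires reading a large part of the matrix. An algorithm which cannot remember the signs has to learn them again and again.

## A Appendix: Proofs

### A.1 Proofs for Section 3

We use a standard martingale estimate.

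**Lemma A.1** *Let $X_1,\dots,X_T$ be an adapted sequence, and let $\mathbf E_{t-1}$ denote conditional expectation given the past. Suppose that $|X_t|\le a\sqrt T$ and $\mathbf E_{t-1}X_t^2\le a^2$. For $\lambda\ge2$, with probability $\ge1-2e^{-\lambda}$,*
$$\sum_{t\le T}X_t^2\le2a^2\lambda T,\qquad\sum_{t\le\tau}[\mathbf E_{t-1}X_t-X_t]\le2a\lambda\sqrt T\quad\forall\tau\le T.$$

**Proof.** Let $Z_t=X_t/(a\sqrt T)\in[-1,1]$. We have
$$\mathbf E_{t-1}e^{Z_t^2}\le1+2/T,\qquad\mathbf E_{t-1}e^{-Z_t}\le\exp\{-\mathbf E_{t-1}Z_t+1/T\}.$$
By Markov's inequality, $\sum_tZ_t^2\le\lambda+2$ except with probability $e^{-\lambda}$. By the maximal inequality for nonnegative supermartingales, all sums $\sum_{t\le\tau}[\mathbf E_{t-1}Z_t-Z_t]$ are at most $\lambda+1$, except with probability $e^{-\lambda}$. □

#### A.1.1 Proof of Proposition 3.1

Let $\lambda=\ln(15NT/\chi)$. The exceptional events below have total probability at most $(1+2N+12T)e^{-\lambda}\le\chi$, and we argue outside of them.

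**1⁰. The learner keeps up with its advisers.** There are at most $N+2T$ potential advisers. Put $r_t^e=0$ when $e$ is not an adviser at round $t$, so that its wealth $w_e$ is always defined. Since $|\eta r_t^e|\le1/2$, step C multiplies $w_e$ by at most $1+\eta r_t^e$. Given the past, the proposals and $g_t$, the rule of step B makes the expectation of $\sum_ew_er_t^e$ zero. So the total wealth is a nonnegative supermartingale. Except with probability $e^{-\lambda}$, it never exceeds $(N+2T)e^\lambda\le e^{2\lambda}$. Taking logarithms,
$$\eta\sum_{t\le\tau}r_t^e\le2\lambda+\eta^2\sum_{t\le T}(r_t^e)^2\qquad\forall e,\tau.$$
By [G], Lemma A.1 applies to $X_t=r_t^e$ with $a=2$, and bounds the last term by $\lambda/2$. Hence
$$\sum_{t\le\tau}r_t^e\le10\lambda\sqrt T\qquad\forall e,\tau.\tag{7}$$
When $N\le T$, this is (4). From now on $N>T$.

**2⁰. A window keeps up with all experts but its leaders.** Fix a window $I$, and let $\vartheta_I$ be the $|I|$-th largest of the numbers $G_I(j)$. For a tuple $U=(U_1,\dots,U_{M_I})$ of experts, let $q_t^U$ be the distribution of the proposal of $I$ at round $t$ if the draws were $U$. The average $p_t$ of $q_t^U$ over all tuples is the conditional distribution of $j_t^I$ given the past.

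Put $h_t(j)=g_t(j)+\eta g_t(j)^2$, and consider
$$Z_t=\sum_a\exp\Big\{\eta\sum_{\tau\in I,\,\tau\le t}g_\tau(U_a)\Big\}.$$
The inequality $e^s\le1+s+s^2$, valid for $|s|\le1$, gives $\ln(Z_t/Z_{t-1})\le\eta\langle q_t^U,h_t\rangle$ for $t\in I$. Summing up,
$$\max_aG_I(U_a)\le\eta^{-1}\ln M_I+\sum_{t\in I}\langle q_t^U,h_t\rangle.\tag{8}$$
This holds for every tuple and every sequence of gains. We can therefore fix the gains which actually occurred and average (8) over all tuples.

The fraction of tuples containing no leader of $I$ is at most $\exp\{-M_I|I|/N\}\le T^{-2}$. Any two values of $G_I$ differ by at most $2T^{3/2}$. So the average of the left hand side of (8) is at least $\vartheta_I-1$. As $\ln M_I\le\lambda$, we get
$$\vartheta_I\le1+4\lambda\sqrt T+\sum_{t\in I}\langle p_t,h_t\rangle.$$

Now apply Lemma A.1 to two sequences, both set to zero outside $I$. The first is $h_t(j_t^I)-\langle p_t,h_t\rangle$. It has conditional mean zero and admits $a=3$, because $|h_t|\le\frac54|g_t|$. The second is $g_t(j_t^I)$, with $a=1$. We obtain
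$$\sum_{t\in I}\langle p_t,h_t\rangle\le\sum_{t\in I}g_t(j_t^I)+6\lambda\sqrt T+\tfrac12\lambda\sqrt T.$$
Together with (7) for $e=I$, this yields
$$\vartheta_I-\sum_{t\in I}g_t(j_t)\le22\lambda\sqrt T.\tag{9}$$

**3⁰. The regret.** Fix $j$ and $\tau$. Let $t_j$ be the round at the end of which $j$ joins the list, with $t_j=\infty$ if it never does. The binary partition of $\{1,\dots,\min[\tau,t_j-1]\}$ has at most $\ell$ windows. The expert $j$ is a leader of none of them, so $G_I(j)\le\vartheta_I$ for each. By (9), these rounds contribute at most $22\ell\lambda\sqrt T$ to the regret. Round $t_j$ contributes at most $2\sqrt T$. By (7) for $e=j$, the later rounds contribute at most $10\lambda\sqrt T$. This proves (4).

**4⁰. The cost.** In step A, each of the $\ell$ current windows needs $O(1)M_I|I|\le O(1)N\ln T$ operations and $O(1)$ words. Steps B and C need $O(1)(N+\ell)$ operations per round. Step D needs $O(1)N|I|$ operations per window, that is, $O(1)NT$ per level. We store $T$ records, and each level adds at most $T$ experts to the list. □

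#### A.1.2 Proof of Theorem 3.1

The two learners make independent choices given the past, so [G] holds for each of them. Moreover,
$$T\epsilon_{\rm sad}(\bar x,\bar y)=\max_i\sum_t[B_{ij_t}-B_{i_tj_t}]+\max_j\sum_t[B_{i_tj_t}-B_{i_tj}]$$
is the sum of their largest regrets. Apply Proposition 3.1 to both, with $\chi/2$ in place of $\chi$. The residual is computed by evaluating the entries of $B\bar x$ and $B^T\bar y$ one at a time, in $O(1)(m+n)T$ operations. □

### A.2 Proofs for Section 4

#### A.2.1 Proof of Proposition 4.1

**1⁰.** In the sweep for a window $I$, an entry of $v_I$ costs $O(1)|I|$ operations, and so does updating the $|I|$ current selections. Hence the opponent needs $O(1)mT\ell$ operations and $O(1)T\ell$ words. Together with Proposition 3.1, this gives the stated costs.

A stored index affects nothing until it is used. In the analysis we may therefore assume that it is drawn at the moment of use.

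**2⁰.** Let $\bar t$ be the first $t$ with $\|v_t\|_2>R_t$, or $T$ if there is none. Replace the gains after round $\bar t$ by zero, which does not change the run up to $\bar t$.

Let $t\le\bar t$. Every window in the binary partition of $\{1,\dots,t-1\}$ has $\|v_I\|_2\le2R_t$. Summing over these windows,
$$\mathbf E_{t-1}\zeta_t=\sum_I\frac{v_I}{R_t}=u_t,\qquad\mathbf E_{t-1}\langle a_j,\zeta_t\rangle^2\le\ell\sum_I\frac{\|v_I\|_2^2}{R_t^2}\le4\ell^2.$$
Thus [G] holds. Truncation and rounding change a number $s$ by at most $s^2/\sqrt T+1/T$, whence
$$\big|\mathbf E_{t-1}g_t(j)+\langle a_j,u_t\rangle/(2\ell)\big|\le2/\sqrt T.\tag{10}$$

Let $x^*\in\Delta_N$ satisfy $\|\sum_jx_j^*a_j\|_2\le\rho$, and put $X_t=\langle x^*,g_t\rangle-g_t(j_t)$. The partial sums of $X_t$ are bounded by (4). Apply Lemma A.1 to $X_t$ with $a=2$, counting the learner's choices at round $t$ as a part of the past. By conditional independence, (10) remains valid under this conditioning. Using both statements with failure probability $\chi/2$, we find that with probability $\ge1-\chi$
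$$\sum_{t\le\bar t}\langle a_{j_t},u_t\rangle\le\rho\sum_{t\le\bar t}\|u_t\|_2+E,\qquad E=O(1)\sqrt T\ln^3\frac{NT}\chi.\tag{11}$$

**3⁰.** Since $R_t-R_{t-1}=\rho$, we have
$$\frac{\|v_t\|_2^2}{R_t}-\frac{\|v_{t-1}\|_2^2}{R_{t-1}}=\frac{2\langle a_{j_t},v_{t-1}\rangle+\|a_{j_t}\|_2^2}{R_t}-\frac{\rho\|v_{t-1}\|_2^2}{R_tR_{t-1}}\le2\langle a_{j_t},u_t\rangle+\frac1{\epsilon T}-\rho\|u_t\|_2^2.$$
Sum over $t\le\bar t$, and use (11) and $2s-s^2\le1$. This gives
$$\|v_{\bar t}\|_2^2/R_{\bar t}\le\rho\bar t+2E+1/\epsilon.$$
For a suitable $T\le O(1)\Lambda^6/\epsilon^2$ we have $2E+1/\epsilon\le\epsilon T$, so that $\|v_{\bar t}\|_2\le R_{\bar t}$. By the definition of $\bar t$, this means that $\bar t=T$ and $\|v_T\|_2\le(\rho+\epsilon)T$. □

#### A.2.2 Proof of Theorem 1.1

We may assume that $\|b\|_p>\epsilon$. From $\|b\|_p\le\delta+L\,\mathrm{Opt}_p$ and $2\delta\le\|b\|_p$ we get
$$\frac\epsilon{2L}<\underline R\le\mathrm{Opt}_p\le\frac\epsilon{L\nu}.$$
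By Theorem 3.1 and Proposition 4.1, with probability $\ge1-\chi$ every trial with $R\ge\mathrm{Opt}_p$ succeeds. In this event all tested radii are at most $2\,\mathrm{Opt}_p$. Hence there are $O(1)\ln(2/\nu)$ trials, each with accuracy between $\nu/12$ and $1/3$. Checking a trial takes $O(1)mT$ operations. The bounds on time and memory follow.

If the first trial succeeds, its result is an $\epsilon$-solution. Otherwise the answer has norm at most $R_-<\mathrm{Opt}_p$ and residual at most $\delta+\epsilon/2+L(R_+-R_-)\le\delta+\epsilon$. □

#### A.2.3 Proof of Corollary 4.1

Start with $x=0$. Suppose that $x$ is $s$-sparse and $\|x-x_*\|_1\le R$. Compute and store $b'=b-Ax$. If $\|b'\|_p\le2\delta$, put $h=0$. Otherwise let $h$ be the $\epsilon$-solution given by Theorem 1.1 for the right hand side $b'$, with $\epsilon=R/(16\bar\beta)$ and failure probability $\chi/K$.

The vector $h_*=x_*-x$ is feasible for this problem and $2s$-sparse. Thus $1/\nu\le1+16\bar\beta L$. In both cases $\|h\|_1\le\|h_*\|_1$ and $\|A(h-h_*)\|_p\le3\delta+\epsilon$. The first of these inequalities implies that $\|h-h_*\|_1\le2\|h-h_*\|_{2s,1}$, and then (5) gives
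$$\|h-h_*\|_1\le2\bar\beta(3\delta+\epsilon).$$
Keeping the $s$ entries of $x+h$ with largest magnitudes at most doubles the error. So a stage replaces $R$ by $R/4+12\bar\beta\delta$. □

### A.3 Proofs for Section 5

#### A.3.1 Structure of approximate solutions

Let $\bar u_{gl}$ be the average of the entries of $u_{gl}$. Call an instance *regular* if

- every $\bar u_{gl}$ is within $\Gamma/\sqrt k$ of the mean prescribed for this probe;
- $\|k^{-1}\sum_g\sigma_gu_{gl_g}-\alpha\mathbf 1\|_\infty\le\Gamma/\sqrt k$;
- $\|V\sigma\|_\infty\le\Gamma$ and $\|WV\sigma\|_\infty\le\Gamma\sqrt k$.

These are at most $n+3k$ scalar conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-\Gamma^2/2}\le2n^{-8}$. So an instance is regular with probability $\ge0.99$.

**Lemma A.2** *For a regular instance and $p\in\{2,\infty\}$ one has $\mathrm{Opt}_p\le5/4$. Every $x=(y,z)$ with $\|x\|_1\le5/4$ and $\|Ax-b\|_p\le2\delta_p$ satisfies*
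$$\langle y,V\sigma\rangle\ge\frac18,\qquad\|y\|_2\le\frac{4\Gamma}{\sqrt k}.\tag{12}$$

**Proof.** Put $z_{gl_g}=\sigma_g/k$, let the other $z_{gl}$ be zero, and take $y=V\sigma/(4k)$. This point has $\ell_1$ norm at most $5/4$. The first block in (6) vanishes, and the entries of the other two are at most $\mu\Gamma/\sqrt k=\delta_\infty$ in magnitude. So the point is feasible for both fits.

Now let $x$ be as in the statement. Each block in (6) has Euclidean norm at most $1/64$. The second block gives the bound on $\|y\|_2$. Averaging the entries of the third block gives
$$\Big|\sum_{g,l}z_{gl}\bar u_{gl}-\alpha\Big|\le\frac\alpha{64}.$$
By regularity, and since $\Gamma/\sqrt k=\alpha/256$,
$$\sum_g\sigma_gz_{gl_g}\ge1-\frac1{64}-\frac54\cdot\frac1{256}\ge\frac{31}{32}.$$
The unmarked probes therefore carry total weight at most $\frac54-\frac{31}{32}=\frac9{32}$, and $\langle d,\sigma\rangle\ge\frac{11}{16}$. Finally, the first block gives $|\langle y-\frac14Vd,V\sigma\rangle|\le\frac1{64}$. Hence $\langle y,V\sigma\rangle\ge\frac{11}{64}-\frac1{64}\ge\frac18$. □

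#### A.3.2 What can be predicted from few entries

Set
$$\gamma=\frac1{120},\qquad\theta=\frac{\gamma^2}{\ln(2k)},\qquad\omega=\frac\theta{18},\qquad q=\Big\lfloor\frac{\omega^3kn_0}{2\alpha^2}\Big\rfloor.$$
Note that $q$ is at least an absolute constant times $nk/\ln^4n$.

**Lemma A.3** *Let a deterministic procedure adaptively read at most $q$ entries of the random instance and output $w\in[-1,1]^k$. Then for $0\le t\le\omega k/3$,*
$$\mathrm{Prob}\big\{\langle w,V\sigma\rangle>2t/\gamma+3\gamma\|w\|_1\big\}\le6e^{-t}.$$

**Proof. 1⁰. Simulating the answers.** Only the probes are random. Let $t_0=\lfloor\omega^2/(2\alpha^2)\rfloor$. With each probe associate three sequences $\xi^0,\xi^+,\xi^-$, each consisting of independent signs, with means $0$, $\alpha$ and $-\alpha$ respectively.

A sign with mean $\pm\alpha$ has Kullback–Leibler divergence at most $\alpha^2$ from a uniform sign. By Pinsker's inequality, the first $t_0$ terms of $\xi^\pm$ are within total variation $\omega/2$ of those of $\xi^0$. We can thus couple the three sequences so that their first $t_0$ terms agree with probability $\ge1-\omega$. Call the probe *exceptional* if they do not agree. The triples are independent of each other, of $\sigma$, and of the positions $l_g$.

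Answer the request for the $a$-th distinct entry of a probe by the $a$-th term of $\xi^0$ if the probe is unmarked, and of $\xi^{\sigma_g}$ if it is the marked probe of group $g$. This reproduces the joint distribution of $\sigma$ and the answers.

An exceptional probe is *opened* when it is first read. Any other probe is opened when its $(t_0+1)$-st distinct entry is read. Before a probe is opened, its answers can be taken from $\xi^0$. On opening it we check whether it is marked, and only if it is do we look up $\sigma_g$. Let $K$ be the set of groups whose signs are looked up.

**2⁰. Few signs are looked up.** By Chernoff's bound, there are at most $2\omega kn_0$ exceptional probes, except with probability $e^{-\omega k/3}$. At most $q/(t_0+1)\le\omega kn_0$ other probes are opened. So there are at most $3\omega kn_0$ openings.

Call an opening *early* if fewer than $n_0/2$ probes of its group were opened before it. At most $6\omega k$ groups have an opening which is not early. Given $\sigma$, the triples and the outcomes of the previous openings, an early opening hits a marked probe with probability at most $2/n_0$. Let $H$ be the number of early hits among the first $\lfloor3\omega kn_0\rfloor$ openings. Then $\mathbf Ee^H\le e^{6(e-1)\omega k}$, so $H\le12\omega k$ except with probability $e^{-\omega k}$. Altogether,
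$$\mathrm{Prob}\{|K|>\theta k\}\le2e^{-t}.$$

**3⁰. The contribution of the known signs.** Condition on the triples and the positions. The signs $\sigma_g$ remain independent and uniform. They are looked up one at a time, and the values looked up determine $K$ and $w$. For a vector $a$, let $a_K$ be obtained by zeroing its entries outside $K$. Put $Y=V\sigma_K$ and $\lambda=\gamma/\theta$.

For every fixed $s\in\{0,\pm1\}^k$, the variable
$$\exp\Big\{\lambda\langle s,Y\rangle-\tfrac{\lambda^2}2\|(V^Ts)_K\|_2^2\Big\}$$
is the terminal value of a nonnegative supermartingale starting at 1. Also, $\sum_s(2k)^{-\|s\|_1}=(1+1/k)^k\le e$. By a weighted union bound, except with probability $e^{1-t}$,
$$\lambda\langle s,Y\rangle\le\tfrac{\lambda^2}2\|(V^Ts)_K\|_2^2+\|s\|_1\ln(2k)+t\qquad\forall s\in\{0,\pm1\}^k.\tag{13}$$

Fix an outcome for which (13) holds and $|K|\le\theta k$. We average (13) over a random $s$ with independent entries, where $s_j=\mathrm{sign}(w_j)$ with probability $\theta|w_j|$ and $s_j=0$ otherwise. Then $\mathbf Es=\theta w$ and $\mathbf E\|s\|_1=\theta\|w\|_1$. Since $V$ is orthogonal with entries $\pm1/\sqrt k$,
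$$\mathbf E\|(V^Ts)_K\|_2^2\le\theta^2\|w\|_2^2+\frac{|K|}k\sum_j\mathrm{Var}(s_j)\le2\theta^2\|w\|_1.$$
Using $\lambda\theta=\gamma$ and $\theta\ln(2k)=\gamma^2$, we arrive at
$$\langle w,Y\rangle\le t/\gamma+2\gamma\|w\|_1.$$

**4⁰. The contribution of the other signs.** Given the values looked up, $w$ is fixed, and the remaining signs are independent and uniform. The conditional expectation of $\exp\{\gamma\langle w,V\sigma-Y\rangle\}$ is thus at most $\exp\{\gamma^2\|w\|_2^2/2\}$. Hence, except with probability $e^{-t}$,
$$\langle w,V\sigma-Y\rangle\le t/\gamma+\gamma\|w\|_1/2.$$
It remains to add the bounds from 3⁰ and 4⁰, and to note that $2+e+1\le6$. □

#### A.3.3 Proof of Theorem 1.2

**1⁰.** By Lemma A.2 and the choice of $k$, regular instances are feasible and satisfy $\epsilon\ge\nu L\,\mathrm{Opt}_p$. They also satisfy $2\delta\le\|b\|_p$, as $\|b\|_\infty=1/\sqrt k$ and $\|b\|_2=1$. By averaging, we can fix the random string so that, with probability $\ge0.6$, the instance is regular and the answer is an $\epsilon$-solution. Call this event *success*.

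**2⁰.** In case of success, write the printed vector $y$ as $y^+-y^-$. We use only the following facts: $y^\pm\ge0$, each entry of $y^\pm$ is printed at most once, $\|y^+\|_1+\|y^-\|_1\le5/4$, and (12) holds.

Let $D=2^{13}\Gamma^4$ and, with entrywise minima,
$$w=\min[ky^+/D,\mathbf 1]-\min[ky^-/D,\mathbf 1].\tag{14}$$
The vector $y-(D/k)w$ has at most $5k/(4D)$ nonzero entries, each no larger in magnitude than the corresponding entry of $y$. By (12) and $\|V\sigma\|_\infty\le\Gamma$, its inner product with $V\sigma$ is at most $4\Gamma^2\sqrt{5/(4D)}\le1/16$. Thus
$$\langle w,V\sigma\rangle\ge\frac k{16D}.\tag{15}$$

**3⁰.** Split the run into $P=\max[1,\lceil Q/q\rceil]$ consecutive stages, each reading at most $q$ entries. Let $w^a\in[-1,1]^k$ be the contribution to (14) of the entries printed at stage $a$. In case of success,
$$w=\sum_aw^a,\qquad\sum_a\|w^a\|_1\le\frac{5k}{4D}.$$
Suppose that, in addition,
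$$\langle w^a,V\sigma\rangle\le2t/\gamma+3\gamma\|w^a\|_1,\qquad a=1,\dots,P.\tag{16}$$
Summing and comparing with (15), we get $k/(16D)\le240Pt+k/(32D)$, that is,
$$Pt\ge\frac k{7680\,D}.\tag{17}$$

For a fixed stage and a fixed state at its beginning, $w^a$ is the output of a procedure to which Lemma A.3 applies. (If the stage prints an entry twice, we count only its first occurrence; this does not happen in case of success.)

**4⁰.** Assume that $P=1$. There is only one initial state, so Lemma A.3 with $t=5$ shows that success and (16) occur together with positive probability. Then (17) gives $k\le O(1)\ln^2n$, which contradicts $\nu\le c/\ln^2n$ for small $c$. Hence $Q>q$, which is the first bound in (2). Moreover, $Q\ge Pq/2$.

Now let $t=S+\ln(100k)\le O(1)S$. If $P>k$ or $t>\omega k/3$, the second bound in (2) follows at once from $Q\ge Pq/2$. Otherwise, apply Lemma A.3 to each of the at most $k2^S$ pairs of a stage and a state. By the union bound, (16) holds with probability $\ge0.94$, whichever states the run visits. So (17) holds, and
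$$Qt\ge\frac{qk}{15360\,D}.$$
Here $k$ is of order $\nu^{-2}$, $D\le O(1)\ln^2n$, and $q$ is at least of order $nk/\ln^4n$. This gives the second bound in (2). □

#### A.3.4 Proof of Theorem 5.1

Replacing $B$ by $-B^T$ if necessary, assume that $m\le n$. Build the instance (6) with $\nu=\epsilon$, with $3k$ rows and with $\lfloor n/2\rfloor$ columns. Let $C$ have the columns $\frac12(\pm\frac54A_j-b)$, and put $B=[C;-C]$. The entries of $B$ lie in $[-1,1]$, and each is determined by one entry of $A$. Repeat rows, and if necessary one column coming from a probe, to reach the size $m\times n$.

A column strategy, with weights $\pi^+$ and $\pi^-$ on the two kinds of columns, defines the point $x=\frac54(\pi^+-\pi^-)$. Its worst payoff is $\frac12\|Ax-b\|_\infty$, and every point with $\|x\|_1\le5/4$ arises in this way. By Lemma A.2, the value of the game for a regular instance is at most $\delta_\infty/2$. Since $\epsilon\le\delta_\infty/2$, a pair with $\epsilon_{\rm sad}\le\epsilon$ gives $\|Ax-b\|_\infty\le2\delta_\infty$, and (12) follows.

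Let $y^\pm$ be the parts of $\frac54\pi^\pm$ corresponding to the variables $y$. They have all the properties listed in item 2⁰ of Section A.3.3, and the rest of that proof applies without change. □
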